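# Minimax sequential naïve Bayes classification in polynomial time when only the informative transitions are Markov

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential naïve Bayes method classifies music by fitting one Markov chain per genre. Music has long memory, and a repeated figure is enough to make this method inconsistent. We assume only that the class acts through at most $s$ unknown Markov transitions among $d$ candidates. The rest of the process is class-independent given the past, but its memory is arbitrary. For $K$ classes and $n$ training pieces, we construct a polynomial-time classifier whose excess logarithmic loss is at most a universal constant times
$$\{s\log(ed/s)+sK+hK\log(e+n/h)\}/n,$$
where $h\le s$ bounds the number of contexts in which these transitions occur. No condition is placed on mixing, on the length of a piece, on the size of the transition probabilities, or on the correlation between transition counts. For first-order transitions and sufficiently long pieces, we prove a matching lower bound whenever the displayed rate is at most one. The upper bound extends to non-nested motifs of unknown lengths, still in polynomial time.

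**Keywords and phrases:** Long memory, Minimax rate, Oracle inequality, Sequence classification, Sequential naïve Bayes, Sparsity.

## 1. INTRODUCTION

Many music collections are stored as scores, and their genre labels have to be inferred from sequences of pitches and beats. For this task, Ren, Wang and Wang [12] proposed the sequential naïve Bayes (SNB) method. It fits Markov chains within each genre. Since 89 pitch states already give 7921 transitions, a BIC-type criterion is used to keep only the class-dependent ones. The purpose is to pay for a few informative transitions and still classify as well as the full model allows.

Whether this purpose can be achieved is left open. The theory in [12] concerns selection consistency for a fixed state space, with probabilities bounded away from zero and one. It gives no bound on the classification risk. It also requires the whole piece to be Markov, and its authors list the relaxation of this assumption as a future problem. The assumption matters. When a piece repeats an earlier figure, the copy looks as informative as the original, and SNB counts the same evidence many times. In Section 3.2 this raises the limiting error from 1% to 49%.

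Several lines of work are related. Sparse naïve Bayes has been studied as an optimization problem [2], and discriminative contexts of variable length have been selected by mutual information [14]. Markov chains can be learned without mixing conditions [7, 11], but those results treat a fully Markov process and pay for all its possible transitions.

The closest risk bounds come from logistic regression, because the SNB posterior is a sparse logistic function of the transition counts. The minimax misclassification rate for sparse multinomial logistic regression is obtained in [1]. The class probabilities there are bounded away from zero and one, and the computationally feasible version also needs moment conditions on the features. Fast rates in logarithmic loss for the Lasso rest on conditions that limit collinearity [15]. In linear regression there is complexity-theoretic evidence that polynomial-time sparse estimators cannot avoid such conditions [18]. All boundedness assumptions are removed for binary logistic regression in [13], at the non-sparse rate $d\log(n)/n$ and with exponential worst-case running time. Transition counts can be heavy-tailed and exactly collinear, and the posterior of a long piece is often nearly degenerate.

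In this work, we require the Markov property only of the few transitions through which the class acts. All other conditional probabilities may be arbitrary class-independent functions of the past. This background cannot be estimated, and we show that it need not be. We give a polynomial-time classifier and an oracle inequality for it that holds for every distribution of the data. For first-order transitions, we show that its rate is minimax, uniformly over the length of the pieces.

The classifier regards each pair of a class and a set of transitions as a forecaster that speaks only about those transitions. All forecasters are scored against one reference forecast, which is computed without the label. We borrow the abstention device of specialist experts [6, 8], the fixed-point idea of defensive forecasting [4], context-tree weighting [16], and progressive averaging [17]. Scoring part of a process is in the spirit of partial likelihood [5], and truncating visit counts at quantiles has been used to remove horizon dependence in reinforcement learning [9]. The new step is to show that such a mixture extracts all the information that the true transitions carry about the label, whatever the background does.

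Section 2 presents the model, the classifier, its risk bound and its computation. Section 3 gives the lower bound and an example. Section 4 discusses what remains open. Proofs are in the appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

A piece is a sequence $X=(X_1,\dots,X_T)$ over an alphabet $\mathcal X$ of size $M\ge2$. Its label is $Y\in\mathcal Y=\{1,\dots,K\}$, with $K\ge 2$. We observe $n\ge3$ independent copies of $(X,Y)\sim P$. Pitches and beats can be interleaved in one sequence. Unequal lengths can be encoded by continue/stop flags and padding.

Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, and write
$$\eta_{t,k}=P(Y=k\mid\mathcal F_t),\qquad p_{t,k}(x)=P(X_t=x\mid \mathcal F_{t-1},Y=k),\qquad p_t(x)=P(X_t=x\mid\mathcal F_{t-1}).$$
We use $I(\cdot)$ for indicators, and $C,c$ for positive universal constants. Put $\phi(a,b)=a\log(a/b)-a+b\ge0$, with $0\log 0=0$.

A *context* $z$ is a set of histories. It is *active* at time $t$ if $(X_1,\dots,X_{t-1})\in z$. A *transition* is a pair $(z,x)$ with $x\in\mathcal X$. We consider two dictionaries of contexts.

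**(D1)** The contexts form a known partition of the histories, and $d$ is the number of transitions. The *first-order dictionary* uses the value of $X_{t-1}$, with $X_0$ a fixed symbol, so that $d=M^2$. Other choices may use the previous pitch and beat jointly, several lags, or the time $t$.

**(D2)** The contexts are all words $w$ of length $0\le |w|<T$. A word is active when the history ends with it. We call $(w,x)$ a *motif* of length $|w|+1$.

A set $\mathcal C$ of transitions is *admissible* if no two members with the same symbol $x$ can be active together. Under (D1) every set is admissible. Under (D2), no word attached to a symbol may be a suffix of another word attached to that symbol. Define
$$\mathcal X_t(\mathcal C)=\{x:(z,x)\in\mathcal C\text{ for some } z\text{ active at }t\}.$$

A transition $(z,x)$ is *Markov* if there are constants $\omega_{zx,k}\in[0,1]$ such that $p_{t,Y}(x)=\omega_{zx,Y}$ almost surely whenever $z$ is active at $t$. Our model is the following.

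**(C1)** There is an admissible set $\mathcal C_0$ of at most $s$ Markov transitions such that, almost surely, $p_{t,Y}(x)=p_t(x)$ for all $t$ and all $x\notin\mathcal X_t(\mathcal C_0)$.

The SNB model is the special case in which every transition is Markov. Under (C1), the probabilities outside $\mathcal C_0$ may depend on the entire past. The empirical frequencies of these transitions may therefore differ between classes.

To cover departures from (C1), define the information left outside $\mathcal C$ by
$$\mathrm{Res}(\mathcal C)=E\sum_{t=1}^T\sum_{x\notin\mathcal X_t(\mathcal C)}\phi\{p_{t,Y}(x),p_t(x)\}.$$
By the chain rule, $\mathrm{Res}(\varnothing)$ is the mutual information between $X$ and $Y$. Under (C1), $\mathrm{Res}(\mathcal C_0)=0$.

An estimator $\widehat\eta(X)$ of the class probabilities is assessed by its excess logarithmic loss
$$\mathcal E(\widehat\eta)=E\log\{\eta_{T,Y}/\widehat\eta_Y(X)\}.$$
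The expectation covers the training sample and a new pair $(X,Y)$. Let $\mathcal E_{01}(\widehat y)$ be the misclassification probability of a rule $\widehat y$ minus the Bayes error. For $\widehat y=\arg\max_k\widehat\eta_k$, Pinsker's inequality gives
$$\mathcal E_{01}(\widehat y)\le E\|\eta_T-\widehat\eta\|_1\le\{2\mathcal E(\widehat\eta)\}^{1/2}.\tag{2.1}$$

### 2.2 Music genre classification

Split the sample into three blocks of $m=\lfloor n/3\rfloor$ pieces.

**Step 1. Pilot estimates.** Let $\widehat\pi_k=(1+m_k)/(m+K)$, where $m_k$ counts the labels equal to $k$ in the first block.

Fix a context $z$ and a class $k$. For piece $i$, let $U_i$ be $I(Y_i=k)$ times the number of activations of $z$. Let $a_1\ge\dots\ge a_m$ be the values of $U_i$ in the first block, and put $a_{m+1}=0$. Let $V$ be the sum of $U_i$ over the second block. Define the *cap*
$$\kappa_{z,k}=a_J,\qquad J=\min\{j:a_j\le V\}.$$
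If $a_J\ge1$, let $v$ be the largest number of the form $2^la_J$, $l\ge0$, that does not exceed $V$. Take the first $v$ activations of $z$ in the class-$k$ pieces of the second block, and let $N_x$ be the number that produce $x$. Set
$$\widehat\omega_{zx,k}=(1+N_x)/v\in[1/(mT),2].$$

**Step 2. Scoring one piece.** Fix a class $k$ and an admissible set $\mathcal C$. Let $\mathcal V_t(k,\mathcal C)$ contain the symbols $x$ for which some $(z,x)\in\mathcal C$ has $z$ active at $t$, with at most $\kappa_{z,k}$ activations up to and including $t$. This $z$ is unique, and we abbreviate $\widehat\omega_{zx,k}$ to $\widehat\omega_x$. For $q\in\mathcal Q=[1/(mT),2]^M$ and $y\in\mathcal X$, define
$$R_t(y,q;k,\mathcal C)=\exp\Big\{\sum_{x\in\mathcal V_t(k,\mathcal C)}(q_x-\widehat\omega_x)\Big\}\Big(\frac{\widehat\omega_y}{q_y}\Big)^{I\{y\in\mathcal V_t(k,\mathcal C)\}}.\tag{2.2}$$

Suppose we have positive weights $\nu_i(\mathcal C)$ on the admissible sets, with total at most one. Start from $W_0(k,\mathcal C)=\widehat\pi_k\nu_i(\mathcal C)$. Before reading $X_t$, choose a reference forecast $q_t\in\mathcal Q$ such that
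$$\max_{y\in\mathcal X}\sum_{k,\mathcal C}W_{t-1}(k,\mathcal C)R_t(y,q_t;k,\mathcal C)\le e^{1/(mT)}\sum_{k,\mathcal C}W_{t-1}(k,\mathcal C).\tag{2.3}$$
Theorem 2.2 shows that this is always possible. The choice uses neither the label of the piece nor its unread symbols. Then put
$$W_t(k,\mathcal C)=W_{t-1}(k,\mathcal C)R_t(X_t,q_t;k,\mathcal C).$$
At the end of the piece, report
$$\widehat\eta^{(i)}_k(X)=\sum_{\mathcal C}W_T(k,\mathcal C)\Big/\sum_{k',\mathcal C}W_T(k',\mathcal C).$$

**Step 3. Learning the weights.** Start with $\nu_1=\nu$, where
$$\nu(\mathcal C)=\sum_{l=0}^{\lfloor\log_2d\rfloor}2^{-l-1}\frac{(2^l/d)^{|\mathcal C|}}{(1+2^l/d)^d}\quad\text{under (D1)},\qquad \nu(\mathcal C)=e^{-1}\prod_{(w,x)\in\mathcal C}(2M)^{-|w|-1}\quad\text{under (D2)}.$$
Both have total mass at most one. For (D2), this follows from $\sum_{w,x}(2M)^{-|w|-1}\le1$.

For $i=1,\dots,m$, apply Step 2 with $\nu_i$ to the $i$th piece of the third block. Then use its label $Y_i$ to set
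$$\nu_{i+1}(\mathcal C)=W_T(Y_i,\mathcal C)\Big/\sum_{\mathcal C'}W_T(Y_i,\mathcal C').$$
The final estimator is $\widehat\eta=m^{-1}\sum_{i=1}^m\widehat\eta^{(i)}$. It has no tuning parameter and does not use $s$.

### 2.3 An oracle inequality

The following theorem does not assume (C1). Its proof is in Appendix A.

**Theorem 2.1.** *Let $P$ be any law of $(X,Y)$, and use dictionary (D1) or (D2). Let $\mathcal C$ be any admissible set of Markov transitions with at most $s$ members and at most $h$ distinct contexts, where $s,h\ge1$. Then*
$$\mathcal E(\widehat\eta)\le \mathrm{Res}(\mathcal C)+\frac Cn\Big\{\log\frac1{\nu(\mathcal C)}+sK+hK\log\Big(e+\frac nh\Big)\Big\}.\tag{2.4}$$
*In particular, suppose (C1) holds.*

*(a) Under (D1) with $1\le s\le d$, we have $\mathcal E(\widehat\eta)\le Cr_n$ and $\mathcal E_{01}(\widehat y)\le Cr_n^{1/2}$, where*
$$r_n=\frac{s\log(ed/s)+sK+hK\log(e+n/h)}{n},\qquad h=\min(s,d/M).\tag{2.5}$$

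*(b) Under (D2), if the motifs in $\mathcal C_0$ have total length $\ell$, then*
$$\mathcal E(\widehat\eta)\le C\{\ell\log M+sK\log(e+n/s)\}/n.$$

The coefficient of $\mathrm{Res}(\mathcal C)$ is exactly one, and the remainder does not involve $T$. In the SNB model every transition is Markov, so (2.4) can be minimized over all $\mathcal C$. A transition too weak to estimate then costs only the information it carries.

### 2.4 Computation of the classifier

The sums in Steps 2 and 3 have exponentially many terms under (D1), and more under (D2). They factorize, however, and (2.3) is a convex constraint on $q_t$. We count real arithmetic operations, including $\exp$ and $\log$. Under (D1), looking up the active context counts as one operation.

**Theorem 2.2.** *A vector $q_t$ satisfying (2.3) always exists. Training the classifier and evaluating it on a new piece take*
$$O\{nT\,M^3(M+KD)\log(MnT)\}$$
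*operations, where $D=\log(2d)$ under (D1) and $D=T$ under (D2).*

The proof is in Appendix B. The cost does not depend on $s$. Under (D1) it is nearly linear in the total number $nT$ of observed symbols.

## 3. OPTIMALITY STUDIES

### 3.1 The minimax rate

The three terms of (2.5) pay for locating the informative transitions, for estimating them, and for contexts that a class reaches too rarely to be observed. Each term is necessary.

**Theorem 3.1.** *Consider the first-order dictionary with $M\ge4$ and $2\le s\le d=M^2$. Let $\mathcal P$ be the set of laws satisfying (C1). There is $T_0=T_0(n,M,K,s)$ such that, for all $T\ge T_0$,*
$$\inf_{\widetilde\eta}\sup_{P\in\mathcal P}\mathcal E(\widetilde\eta)\ge c\min(1,r_n),\qquad \inf_{\widetilde y}\sup_{P\in\mathcal P}\mathcal E_{01}(\widetilde y)\ge c\min\Big\{1,\frac{s\log(ed/s)}n\Big\}^{1/2}.$$
*The infima are over all procedures, with no restriction on computation.*

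The proof is in Appendix C. In this setting, whenever $r_n\le1$, the minimax excess logarithmic loss is of exact order $r_n$ and is attained in polynomial time. The misclassification rate is also optimal when $K\log(e+n/s)=O\{\log(ed/s)\}$. This includes the high-dimensional regime in which $K$ is fixed and $n/s$ is polynomial in $d/s$.

The lower bounds for the first two terms of $r_n$ use only homogeneous first-order Markov chains. When those terms dominate, an arbitrary background therefore costs only a constant factor relative to the fully Markov model.

### 3.2 A piece with repetition

Take two equally likely classes. Given $Y$, let $B_1,B_2\in\{1,2\}$ be independent and equal to $Y$ with probabilities $0.51$ and $0.99$, respectively. Using nine distinct pitches, form the piece
$$u,\ a_{B_1},\ v,\ b_{B_2},\ \text{followed by 120 copies of }(w,\ c_{B_1}).$$
The copies are determined by the past. Thus (C1) holds with $s=4$, and the Bayes error is $0.01$.

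The empirical probabilities of the six pairs $(u,a_j)$, $(v,b_j)$ and $(w,c_j)$ all have class-dependent limits. The BIC of [12] therefore retains them with probability tending to one. With or without this selection, the fitted SNB log-odds converge to
$$\pm121\log(51/49)\pm\log99,$$
where the signs are determined by $B_1$ and $B_2$. The first magnitude exceeds $4.8$ and the second is below $4.6$. Hence SNB follows $B_1$, and its error tends to $0.49$. By Theorem 2.1, our classifier has error at most $0.01+C\{\log(n)/n\}^{1/2}$, for any number of copies.

## 4. CONCLUDING REMARKS

We have shown that sequential naïve Bayes classification needs the Markov property only where the class enters. Under that assumption, an arbitrary background can be ignored in polynomial time. For first-order transitions and long pieces, the resulting rate in logarithmic loss is minimax.

Three questions remain. First, Theorem 3.1 uses very long pieces, and faster rates may hold for small $T$. Second, our bounds on the misclassification risk match only when the selection term dominates. Last, Theorem 2.2 is a worst-case bound based on the ellipsoid method. We have not studied numerical performance, and practical use would call for a faster solver for (2.3).

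## APPENDIX A. PROOF OF THEOREM 2.1

We first control the pilot estimates.

**Lemma A.1.** *Fix $z$ and $k$. Let $U$ be the variable $U_i$ of Step 1 for a new piece, and write $\kappa=\kappa_{z,k}$.*

*(a) $P(U>\kappa)\le2/m$.*

*(b) If $(z,x)$ is Markov, then $E\{\min(U,\kappa)\,\phi(\omega_{zx,k},\widehat\omega_{zx,k})\}\le C/m$, where the product is zero if $\kappa=0$.*

*Proof.* (a) Mark the values from the first block by A and those from the second by B. Sort these values and $U$ in decreasing order, breaking ties at random. All $(2m+1)\binom{2m}m$ patterns are equally likely.

If some B precedes some A that precedes $U$, then that A-value lies in $[U,V]$, so $\kappa\ge U$. Hence $U>\kappa$ forces the pattern before $U$ to have the form $\mathrm A^i\mathrm B^j$. The number of such patterns is
$$\sum_{i,j=0}^m\binom{2m-i-j}{m-i}=\binom{2m+2}{m+1}-1<\frac{2(2m+1)}{m+1}\binom{2m}m.$$
This proves (a).

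(b) Write $\omega=\omega_{zx,k}$. Read the second block piece by piece, each label first. At each activation of $z$ in a class-$k$ piece, record whether $x$ occurs. Activations are predictable, and the conditional success probability is always $\omega$. After extension by independent trials, the records are therefore independent Bernoulli$(\omega)$ variables, independent of the first block.

Let $S_u$ be the sum of the first $u$ records, and put $\zeta_u=\phi(u\omega,1+S_u)$. Then $v\,\phi(\omega,\widehat\omega_{zx,k})=\zeta_v$.

We claim that $E\zeta_u^2\le C$ for every fixed $u$. Put $\mu=u\omega$. Since $\phi(a,b)\le(a-b)^2/b$,
$$E\zeta_u^2\le\{E(1+S_u-\mu)^8\}^{1/2}\{E(1+S_u)^{-4}\}^{1/2}.$$
The first expectation is at most $C(1+\mu)^4$ by Rosenthal's inequality. The second is at most $\min(1,24\mu^{-4})$, because the binomial formula gives $E\prod_{j=1}^4(S_u+j)^{-1}\le\mu^{-4}$. The claim follows.

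Let $P'$ and $E'$ be conditional on the first block. For $a_j\ge1$, set $\lambda_j=mE'\min(U,a_j)/a_j$. We have $V/a_j\ge\sum_i\min(U_i,a_j)/a_j$, where the sum over the second block has independent terms in $[0,1]$. Markov's inequality and $e^{-u}\le1-u/2$ on $[0,1]$ give
$$P'(V<2^{l+1}a_j)\le\exp(2-2^{-l}\lambda_j/2),\qquad l\ge0.$$
Split according to the values of $J$ and $v$, and apply Hölder's inequality:
$$\begin{aligned}
mE'\{\min(U,\kappa)\phi(\omega,\widehat\omega_{zx,k})\}
&=\sum_{j:a_j\ge1}\sum_{l\ge0}2^{-l}\lambda_jE'\{\zeta_{2^la_j}I(J=j,v=2^la_j)\}\\
&\le C\sum_{j:a_j\ge1}P'(J=j)^{1/4}\sum_{l\ge0}2^{-l}\lambda_j\,e^{-2^{-l}\lambda_j/8}\\
&\le C\sum_jP'(J=j)^{1/4}.
\end{aligned}$$
If $J=j$, the $j-1$ largest of the $2m$ values all come from the first block. Hence $P(J=j)\le2^{1-j}$. Taking expectations and using Jensen's inequality proves (b). ∎

We now prove the theorem. Fix $\mathcal C$ as in its statement.

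**(Step 1. A deterministic inequality.)** Consider piece $i$ of the third block. Let $R_{it}$ be its factor (2.2) at time $t$ for the pair $(Y_i,\mathcal C)$, and evaluate $\widehat\eta^{(i)}$ at this piece. By (2.3), the total mass of $W_T$ is at most $e^{1/m}$. Consequently
$$\nu_{i+1}(\mathcal C)\ge e^{-1/m}\,\nu_i(\mathcal C)\,\widehat\pi_{Y_i}\prod_tR_{it}\Big/\widehat\eta^{(i)}_{Y_i}.$$
Multiply over $i$ and use $\nu_{m+1}(\mathcal C)\le1$. This yields
$$-\sum_{i=1}^m\log\widehat\eta^{(i)}_{Y_i}\le\log\frac1{\nu(\mathcal C)}+1-\sum_{i=1}^m\Big(\log\widehat\pi_{Y_i}+\sum_t\log R_{it}\Big).\tag{A.1}$$

Let $\pi_k=P(Y=k)$. Since $E(\pi_k/\widehat\pi_k)\le(m+K)/(m+1)$, Jensen's inequality gives
$$-E\log\widehat\pi_{Y_i}\le H(Y)+K/m,\tag{A.2}$$
where $H$ denotes entropy.

**(Step 2. The expected score.)** Fix $i$ and drop it from the notation. Condition on the first two blocks and on the earlier pieces of the third block. Then $q_t$ and $\mathcal V_t(k,\mathcal C)$ are $\mathcal F_{t-1}$-measurable. By (2.2),
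$$E(\log R_t\mid\mathcal F_{t-1},Y)=\sum_{x\in\mathcal V_t(Y,\mathcal C)}\big[\phi\{p_{t,Y}(x),q_{t,x}\}-\phi\{p_{t,Y}(x),\widehat\omega_x\}\big].$$
In a class-$k$ piece, a transition $(z,x)\in\mathcal C$ is scored exactly $\min(U,\kappa_{z,k})$ times. Each time, $p_{t,k}(x)=\omega_{zx,k}$. Taking full expectations and applying Lemma A.1(b), we obtain
$$E\sum_t\log R_t\ge G-\frac{CsK}m,\qquad G=E\sum_t\sum_k\eta_{t-1,k}\sum_{x\in\mathcal V_t(k,\mathcal C)}\phi\{p_{t,k}(x),q_{t,x}\}.\tag{A.3}$$

**(Step 3. Removing the reference forecast.)** Let $\tau_k$ be the first time at which some context $z$ of $\mathcal C$ has been active more than $\kappa_{z,k}$ times, with $\tau_k=\infty$ if this never happens. Put $A_t=\{k:\tau_k>t\}$. These sets decrease from $A_0=\mathcal Y$. Given the caps, $A_t$ is $\mathcal F_{t-1}$-measurable. For $k\in A_t$, we have $\mathcal V_t(k,\mathcal C)=\mathcal X_t(\mathcal C)$.

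For $A\subset\mathcal Y$, define
$$D_t(x,A)=\inf_{q>0}\sum_{k\in A}\eta_{t-1,k}\,\phi\{p_{t,k}(x),q\}.$$
This quantity is increasing in $A$. The infimum equals the value at the weighted mean of the $p_{t,k}(x)$, $k\in A$. For $A=\mathcal Y$ that mean is $p_t(x)$.

The forecast $q_t$ is the same for every $k$. Dropping the nonnegative terms with $k\notin A_t$ therefore gives
$$G\ge E\sum_t\sum_{x\in\mathcal X_t(\mathcal C)}D_t(x,A_t)\ge E\sum_t\sum_{x\in\mathcal X}D_t(x,A_t)-\mathrm{Res}(\mathcal C).\tag{A.4}$$

**(Step 4. The information lost to the caps.)** For a probability vector $\eta$, write $\eta(A)=\sum_{k\in A}\eta_k$ and
$$H_A(\eta)=\sum_{k\in A}\eta_k\log\{\eta(A)/\eta_k\}.$$
Bayes' formula $\eta_{t,k}=\eta_{t-1,k}p_{t,k}(X_t)/p_t(X_t)$ shows that
$$\sum_xD_t(x,A)=H_A(\eta_{t-1})-E\{H_A(\eta_t)\mid\mathcal F_{t-1}\}.$$
Summing over $t$ with $A=A_t$, we find
$$E\sum_{t,x}D_t(x,A_t)=H(Y)-EH_{A_T}(\eta_T)-E\sum_t\{H_{A_{t-1}}(\eta_{t-1})-H_{A_t}(\eta_{t-1})\}.\tag{A.5}$$
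Here $EH_{A_T}(\eta_T)\le EH_{\mathcal Y}(\eta_T)=H(Y\mid X)$.

Let $g(u)=u\log(e/u)$, which is increasing and concave on $[0,1]$. For $A'\subset A$,
$$H_A(\eta)-H_{A'}(\eta)=\sum_{k\in A\setminus A'}\eta_k\log\frac{\eta(A)}{\eta_k}+\eta(A')\log\frac{\eta(A)}{\eta(A')}\le\sum_{k\in A\setminus A'}g(\eta_k).$$
Each class leaves $A_t$ at most once. The last expectation in (A.5) is thus at most
$$\sum_kE\,g\{I(\tau_k\le T)\,\eta_{\tau_k-1,k}\}\le\sum_kg\{P(\tau_k\le T,\,Y=k)\}.$$
This uses Jensen's inequality and the fact that $\{\tau_k=t\}\in\mathcal F_{t-1}$ given the caps. By Lemma A.1(a), each probability on the right is at most $2h/m$. Therefore
$$E\sum_{t,x}D_t(x,A_t)\ge H(Y)-H(Y\mid X)-\frac{2hK}m\log\Big(e+\frac nh\Big).\tag{A.6}$$

**(Step 5. Conclusion.)** Piece $i$ is independent of the data that define $\widehat\eta^{(i)}$. Combining (A.1)–(A.4) and (A.6) therefore bounds $m^{-1}\sum_i\mathcal E(\widehat\eta^{(i)})$ by the right side of (2.4). Convexity of $-\log$ gives (2.4) for $\widehat\eta$.

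For (a), keep only the term of $\nu$ with $2^l\le s<2^{l+1}$. Then
$$\log\{1/\nu(\mathcal C_0)\}\le\log(2s)+s\log(2d/s)+s\le s\log(4ed/s).$$
There are only $d/M$ contexts, so we may take $h=\min(s,d/M)$. The misclassification bound follows from (2.1). For (b), take $h=s$ and note that $\log\{1/\nu(\mathcal C_0)\}=1+\ell\log(2M)$. ∎

## APPENDIX B. PROOF OF THEOREM 2.2

**(Step 1. Existence.)** Fix $t$, and normalize $W_{t-1}$ to a probability vector $W$ on the pairs $j=(k,\mathcal C)$. Write $\mathcal V_j$ and $\widehat\omega_{j,x}$ for the quantities in (2.2). Put
$$e_j(q)=\exp\Big\{\sum_{x\in\mathcal V_j}(q_x-\widehat\omega_{j,x})\Big\},\qquad Z(q)=\sum_jW_je_j(q),\qquad W^q_j=\frac{W_je_j(q)}{Z(q)}.$$
Let $\Phi_x(q)$ be the $W^q$-weighted mean of $\widehat\omega_{j,x}$ over the pairs with $x\in\mathcal V_j$. If there is no such pair, set $\Phi_x=1$. The map $\Phi$ is continuous from $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point $q$, at which
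$$\sum_jW_j^q\,I(x\in\mathcal V_j)(\widehat\omega_{j,x}-q_x)=0\quad\text{for every }x.\tag{B.1}$$

Define $F_y(q)=\sum_jW_jR_t(y,q;j)$. By (B.1),
$$F_y(q)=Z(q)\Big\{1+\sum_jW_j^q\,I(y\in\mathcal V_j)(\widehat\omega_{j,y}/q_y-1)\Big\}=Z(q).$$
Summing (B.1) over $x$ gives $\sum_jW^q_j\log e_j(q)=0$. Hence
$$0\le\mathrm{KL}(W^q\|W)=-\log Z(q).$$
It follows that $\max_yF_y(q)\le1$.

**(Step 2. Convexity.)** Each $\log R_t(y,q;j)$ is convex in $q$, so $f=\max_y\log F_y$ is convex. Moreover, $\min_{\mathcal Q}f\le0$ and $|f|\le 2M+\log(2mT)$ on $\mathcal Q$.

For a convex function bounded in absolute value by $B$ on a cube in $\mathbb R^M$, the ellipsoid method reaches accuracy $\epsilon$ in $O\{M^2\log(MB/\epsilon)\}$ iterations [3, Theorem 2.4]. Each iteration uses $O(M^2)$ operations, one function value and one subgradient. Taking $\epsilon=1/(mT)$ gives (2.3). It remains to evaluate all $F_y$, and the gradient of one of them, in $O(KMD)$ operations.

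**(Step 3. Factorization.)** The factor (2.2) is a product of positive terms, one for each transition in $\mathcal C$. Consequently
$$W_t(k,\mathcal C)\propto\widehat\pi_k\,\nu(\mathcal C)\prod_{(z,x)\in\mathcal C}L_{zx,k}.$$
Here $L_{zx,k}$ is the product of the terms contributed by $(z,x)$ in earlier pieces under their true labels, and in the current piece under label $k$. It equals one if $z$ has never been active.

Under (D1),
$$\sum_{\mathcal C}\nu(\mathcal C)\prod_{(z,x)\in\mathcal C}L_{zx,k}=\sum_l2^{-l-1}\prod_{z,x}\frac{1+2^lL_{zx,k}/d}{1+2^l/d}.$$
Store the product for each $(l,k)$. Only $M$ of its factors change at one step. The products for different outcomes $y$ are obtained from a common product by replacing one factor. All $F_y$ therefore cost $O\{KM\log(2d)\}$ operations.

Under (D2), set $\Gamma_{w,x,k}=1$ for $|w|=T$, and otherwise
$$\Gamma_{w,x,k}=(2M)^{-|w|-1}L_{wx,k}+\prod_{a\in\mathcal X}\Gamma_{aw,x,k}.$$
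A suffix-free family of words ending in $w$ is either $\{w\}$ or a union of possibly empty suffix-free families ending in the words $aw$. The required sum is therefore $e^{-1}\prod_x\Gamma_{\varnothing,x,k}$.

If $w$ has never been active, $\Gamma_{w,x,k}$ depends only on $|w|$ and can be precomputed. The active words form a path with at most $T$ nodes. By storing the product over the children of each visited node, we obtain all $F_y$ in $O(KMT)$ operations.

In both cases, reverse differentiation gives a gradient at the same order of cost. The counting and sorting for the pilot estimates are within the stated bound. A new piece is evaluated by running it before each of the $m$ updates, which has the same order of cost as training. ∎

## APPENDIX C. PROOF OF THEOREM 3.1

We use two standard facts.

**(F1)** Suppose $N\ge2$ laws of the sample have pairwise Kullback–Leibler divergences at most $(\log N)/2$. By Birgé's lemma [10, Corollary 2.18], every estimator of the index errs with probability at least $0.15$ under one of them. If no decision has loss below $\delta$ under two different laws, the minimax risk is therefore at least $0.15\delta$.

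**(F2)** For $Q\ge2$ and $b\ge1$, there are at least $Q^{b/4}$ words in $\{1,\dots,Q\}^b$ with pairwise Hamming distances above $b/8$. This follows by greedy packing, since a ball of radius $b/8$ has at most $e^{0.38b}Q^{b/8}\le Q^{3b/4}$ points.

We treat the three terms of $r_n$ separately. The symbol $\asymp$ hides universal constants.

**(Case 1. The selection term.)** Choose $u=\lfloor M/2\rfloor$ symbols as rows. Choose $u'=\lfloor M/4\rfloor$ disjoint pairs of other symbols as columns, with $X_0$ among them. A *slot* consists of a row and a column pair, so there are $d'=uu'\asymp d$ slots.

Let $b=\min(\lfloor s/2\rfloor,d')$, and form $b$ disjoint groups of $\lfloor d'/b\rfloor$ slots. Let $\theta\in\{0,\pm1\}^{d'}$ have one nonzero entry in each group and no others. With $Q=2\lfloor d'/b\rfloor$, (F2) provides at least $Q^{b/4}$ such vectors whose pairwise inner products are at most $7b/8$. Note that $b\log Q\asymp s\log(ed/s)$.

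Give classes 1 and 2 probability $1/2$ each. From a column, both classes move to a uniform row. From a row, class 1 moves to a uniform column. Class 2 moves to the two columns of slot $j$ with probabilities $(1\pm\gamma\theta_j)/(2u')$. Then (C1) holds. Put
$$N=\lfloor T/2\rfloor,\qquad \rho^2=\min\{1,b\log Q/(32n)\},\qquad\gamma^2=\rho^2d'/(bN).$$
For large $T$ we have $\gamma\le1/2$. Bounding the divergence of each row–column pair by its $\chi^2$ divergence, the divergence between two sample laws is at most
$$nN\gamma^2\|\theta-\theta'\|^2/d'\le4n\rho^2\le(b/8)\log Q.$$
Thus (F1) applies.

Let $\Lambda_\theta$ be the likelihood ratio of class 2 to class 1. Under class 1 it is a product of $N$ independent factors. By the central limit theorem, as $T\to\infty$,
$$(\log\Lambda_\theta,\log\Lambda_{\theta'})\Rightarrow(\rho Z-\rho^2/2,\ \rho Z'-\rho^2/2),$$
where $Z,Z'$ are jointly standard normal with correlation in $[-1,7/8]$. The probability $P(Z>1,Z'<-1)$ is bounded below on this range. Hence, for large $T$ and all the finitely many pairs $\theta\ne\theta'$, the event
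$$\{\Lambda_\theta>1+\rho/3,\ \Lambda_{\theta'}<1-\rho/3\}$$
has class-1 probability at least $c$.

The excess error of a fixed rule under $\theta$ is half the class-1 expectation of $|\Lambda_\theta-1|$ over the set where it disagrees with the Bayes rule. On the displayed event, any rule disagrees with one of the two Bayes rules. Its two excess errors therefore sum to at least $c\rho$. By (F1), the minimax value of $\mathcal E_{01}$ is at least $c\rho$. By (2.1), that of $\mathcal E$ is at least $c\rho^2$.

**(Case 2. The estimation term.)** Choose disjoint sets of $\lfloor(M-1)/2\rfloor$ rows and as many columns, both avoiding $X_0$. Select
$$b=\min\{\lfloor s/2\rfloor,\lfloor(M-1)/2\rfloor^2\}\asymp s$$
row–column pairs. A piece starts with one of these pairs and then repeats its column. Any joint law of the pair and the label satisfies (C1), with at most $2b$ informative transitions.

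Let $N=b\lfloor K/2\rfloor$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma$ give pair $j$ with label $2k-1$ probability $(1+\gamma\sigma_{jk})/(2N)$, and with label $2k$ probability $(1-\gamma\sigma_{jk})/(2N)$. Take $\gamma^2=\min\{1/4,N/(100n)\}$. For distinct words of the code in (F2),
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le8\gamma^2,\qquad\|\sqrt{P_\sigma}-\sqrt{P_{\sigma'}}\|_2^2\ge\gamma^2/8.$$
Since $8n\gamma^2\le(N/8)\log2$, (F1) applies.

The pair is uniform under every $P_\sigma$. The loss of a fixed $\widetilde\eta$ is thus $\mathrm{KL}(P_\sigma\|\widetilde P)$, where $\widetilde P(j,k)=\widetilde\eta_k(j)/b$. This is at least $\|\sqrt{P_\sigma}-\sqrt{\widetilde P}\|_2^2$, so it is below $\gamma^2/32$ for at most one $\sigma$. We obtain the lower bound $c\min(1,sK/n)$.

**(Case 3. The rare-context term.)** We need a family of coins that can be told apart although their likelihood ratios to a fair coin stay bounded.

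**Lemma C.1.** *Let $\beta\ge16$ and $L=\lfloor\sqrt\beta/4\rfloor$. There are $\omega_1,\dots,\omega_L\in(1/2,1)$ and a bounded stopping rule for coin tossing with the following properties. Let $G_j$ be the law of the stopped sequence with success probability $\omega_j$, let $G_0$ be that for a fair coin, and put $\overline G=L^{-1}\sum_{j=1}^LG_j$. Then*
$$G_j\le2\beta G_0\quad\text{for all }j,\qquad L^{-1}\sum_{j=1}^L\mathrm{KL}(G_j\|\overline G)\ge\tfrac12\log L-\log2.$$

*Proof.* Let $\Lambda_j(t)$ be the likelihood ratio of $\omega_j$ to $1/2$ after $t$ tosses. Put $t_0=0$ and proceed inductively. Choose $\omega_j>1/2$ so close to $1/2$ that $(2\omega_j)^{t_{j-1}}\le2$ and
$$\omega_j\sqrt{2\omega_i}+(1-\omega_j)\sqrt{2-2\omega_i}\le1\quad\text{for all }i<j.$$
This is possible because the last inequality is strict at $\omega_j=1/2$. By the law of large numbers, we can then choose $t_j>t_{j-1}$ such that $\Lambda_j(t_j)\ge\beta$ with probability at least $3/4$ under $\omega_j$.

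Stop when some $\Lambda_j$ first reaches $\beta$, or at time $t_L$ if that comes first. One toss at most doubles a likelihood ratio, so $G_j\le2\beta G_0$.

Under $\omega_j$, each $\Lambda_i^{1/2}$ with $i<j$ is a nonnegative supermartingale. The probability that any of these $\Lambda_i$ ever reaches $\beta$ is at most $L/\sqrt\beta\le1/4$. For $i>j$, we have $\Lambda_i\le2$ up to time $t_j$. With probability at least $1/2$, therefore, $j$ is the only index whose ratio is at least $\beta$ at the stopping time. Fano's inequality gives the second claim. ∎

Let $b=\min(\lfloor s/2\rfloor,M-2)$, so that $b\asymp h=\min(s,M)$. First assume $n\ge C_0bK$, where $C_0$ is a large universal integer. Apply the lemma with $\beta=n/(2b)$.

Use the symbols $0,1,z_1,\dots,z_b$, with $X_0=0$. Each class $k\ge2$ has probability $b/(2n)$, so class 1 has probability at least $1/2$. A piece starts with a uniformly chosen $z_j$, independently of $Y$. It then alternates between a toss in $\{0,1\}$ and a return to $z_j$. Once the stopping rule fires, it repeats $0$.

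In class 1 all coins are fair. In class $k\ge2$, the coin after $z_j$ has success probability $\omega_{J_{jk}}$. Only the $2b$ Markov transitions $(z_j,0)$ and $(z_j,1)$ involve the class, so (C1) holds. We take $T$ large enough for the stopping rule to finish. Give the indices $J_{jk}$ independent uniform priors on $\{1,\dots,L\}$.

For a piece $\mathbf x$, write $\mu_k(\mathbf x)=P(X=\mathbf x,Y=k)$ and $\mu=\sum_k\mu_k$. The loss of $\widetilde\eta$ is the sum of nonnegative terms
$$\sum_{\mathbf x}\sum_k\phi\{\mu_k(\mathbf x),\ \mu(\mathbf x)\widetilde\eta_k(\mathbf x)\}.\tag{C.1}$$

Fix $j$ and $k\ge2$. With probability $\{1-1/(2n)\}^n\ge1/2$, no training piece has label $k$ and starts with $z_j$. On this event, $J=J_{jk}$ remains uniform given the sample and the other indices.

Identify a piece starting with $z_j$ with its tosses. Then
$$\mu_k(\mathbf x)=G_J(\mathbf x)/(2n)\le G_0(\mathbf x)/(2b)\le\mu_1(\mathbf x).$$
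Thus $\mu'=\mu-\mu_k$ does not depend on $J$ and satisfies $\mu'\le\mu\le2\mu'$. It follows that
$$\phi(\mu_k,\mu\widetilde\eta_k)\ge\phi(\mu_k,\mu'\widetilde\eta_k)-\mu_k\log2.$$
The average over $J$ of the first term on the right is smallest when $\mu'\widetilde\eta_k=\overline G/(2n)$. By Lemma C.1, the terms of (C.1) belonging to $(j,k)$ have conditional expectation at least
$$(2n)^{-1}\big(\tfrac12\log L-2\log2\big).$$
Summing over the $b(K-1)$ pairs and taking $C_0$ large, the Bayes risk is at least
$$\frac{b(K-1)}{4n}\Big(\frac12\log L-2\log2\Big)\ge c\,\frac{hK\log(e+n/h)}n.$$

If $n<C_0bK$, apply this bound at the sample size $C_0bK$. The minimax risk is nonincreasing in the sample size, so it is at least $c$.

The largest of the three lower bounds is at least $c\min(1,r_n)$. The misclassification bound was obtained in Case 1. ∎
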